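# Rethinking Mini-Batch Privacy in the Sign Domain: The Exact Noise Floor of Private signSGD at Small Sampling Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-signLoSGD (Jang et al., 2024) adds Logistic noise to a clipped mini-batch gradient and releases its sign. Its privacy accountant lets the noise shrink like $\sqrt q$ with the sampling rate $q$, in every dimension. We show that in high dimension no mechanism can do this, and we find the true optimum.

We consider mechanisms that see Poisson-sampled gradient sums, release every sign vector, and are $(\epsilon,\delta)$-differentially private for all dataset sizes. We let $q\to0$ with fixed $\epsilon$, subpolynomially many epochs, $\delta=q^{\beta+o(1)}\to0$, and dimension $N\gg\log(1/q)$. The smallest gradient magnitude at which sign error $p$ is attainable is then $(\Gamma_\beta(p)+o(1))/\sqrt{\log(1/q)}$ clipping units. We give $\Gamma_\beta$ by a variational formula, and in closed form for $\beta=0$. A new independent additive noise attains this bound, and neither correlation nor memory improves on it. We also locate the sharp dimension threshold below which the floor disappears. At finite parameters, we show that three privacy–accuracy pairs reported for DP-signLoSGD are unattainable by any memoryless mechanism.

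## 1. Introduction

Private signSGD clips per-example gradients, perturbs their mini-batch sum, and transmits one bit per coordinate. Its early versions used Gaussian noise (Jin et al., 2020; Lyu, 2021). Jang et al. (2024) observed that Logistic noise implements the exponential mechanism on sign vectors. They reported that it needs up to 4.45 times less noise at the same privacy level.

Their accountant treats sampling at rate $q$ as multiplying the sensitivity by $q$. A sampled record, however, contributes its whole gradient. When the noise is small, the few steps containing that record stand out. This invalidates the calculation, but a better mechanism might still deliver the promised accuracy. We therefore ask:

"*How accurately can any private mechanism report the sign of a mini-batch gradient?*"

We answer this question to first order at small sampling rates, in high dimension and with subpolynomially many epochs. The answer depends on the longest chain of Bernoulli distributions between $p$ and $1-p$, where the length of a link is the square root of a Rényi divergence.

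**Novelty.** For Gaussian noise, a logarithmic floor is visible in the limit theorem of Bu et al. (2020), and Ertan & van Dijk (2026) prove such a floor. Tests that search for one unusual step appear in Chua et al. (2024). Räisä et al. (2024) show that Gaussian noise does scale linearly with $q$ in the opposite limit of many iterations. For signs, Guo et al. (2023) give Rényi bounds for exponential families, which cover Logistic noise. Jin & Dai (2025) quantify the privacy gained by taking signs and find Gaussian noise preferable to Logistic noise.

These works analyze particular mechanisms. Optimal designs are known for related problems, such as scalar additive noise under many compositions (Alghamdi et al., 2022) and partition selection under Rényi privacy (Harrison & Manurangsi, 2026). We optimize over all sign mechanisms, under the actual $(\epsilon,\delta)$ guarantee of the subsampled run. Our lower bounds build on the ideas of tracing (Dwork et al., 2015) and planted gradients (Nasr et al., 2021).

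**Summary of our findings.** The first three items concern the limit in Assumption 3.2.

- **Exact noise floor.** For $N\gg\log(1/q)$, we determine the optimal accuracy and construct a noise that attains it. If $\delta=q^{o(1)}$, the least sign error at a magnitude $\gamma$ of order $1/\sqrt{\log(1/q)}$ is
$$\tfrac12\Big(1-\sqrt{1-q^{2\gamma^2}}\Big)+o(1).$$
- **Dimension threshold.** Let $H$ be the binary entropy. Below $N\approx\log(1/q)/(\log2-H(p))$, error $p$ is attainable at every nonzero magnitude. Above it, the floor appears.
- **Logistic versus Gaussian.** For $N\gg\log(1/q)$, correctly calibrated Logistic noise becomes optimal as $p\to1/2$. If $\beta>0$, Gaussian noise becomes optimal as $p\to0$. If $\beta=0$, our noise strictly beats both at every $p$ and doubles the Gaussian error exponent.
- **Finite parameters.** In the CIFAR-10 setting of Jang et al., the accuracies reported at $\epsilon=6.4,\ 12.8,\ 25.6$ force $\epsilon>8.8,\ 69,\ 151$ for the released signs of every memoryless mechanism.

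## 2. Backgrounds and Related Works

Logarithms are natural, and the clipping threshold is normalized to one.

### 2.1. Private Sign Mechanisms

A *sign mechanism* receives vectors in $\mathbb R^N$ for $T$ steps and outputs $v_t\in\{-1,1\}^N$ after the $t$-th. It may keep any internal state. It is *memoryless* if $v_t$ depends only on the current input and fresh randomness.

**Definition 2.1 (Privacy).** Let $b_1,\dots,b_T$ be independent Bernoulli$(q)$ variables. A sign mechanism is *private* if the following holds for all vectors $g_t,u_t$ with $\|u_t\|_2\le1$, which may depend on earlier outputs. The laws $P$ and $Q$ of $(v_1,\dots,v_T)$ on inputs $(g_t+b_tu_t)_t$ and $(g_t)_t$ satisfy
$$P(E)\le e^\epsilon Q(E)+\delta,\qquad Q(E)\le e^\epsilon P(E)+\delta\qquad\text{for every event }E.$$

Here $u_t$ is one record's clipped gradient, and $g_t$ is the contribution of the rest of the batch.

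**Definition 2.2 (Accuracy).** A mechanism is *$(\gamma,p)$-accurate* if, for every fixed input sequence and every step, the expected number of coordinates that have magnitude at least $\gamma$ and receive the wrong sign is at most $pN$. We call $\gamma$ the *margin*. For $0<p<1/2$, let $\gamma^*(p)$ be the infimum of the margins $\gamma>0$ attained by private mechanisms.

**Remark 2.3 (Relation to datasets).** Definition 2.1 implies add/remove $(\epsilon,\delta)$-differential privacy (DP): condition on the sampling of the other records.

Our lower bounds use only non-adaptive $g_t,u_t$. They therefore also apply to every mechanism that is DP for datasets of all sizes with arbitrary step-dependent clipped gradients. To see this, add independent uniform noise $\zeta_t\in[-\eta,\eta]^N$ to its inputs, which raises the margin by at most $\eta$. Take $n$ records with gradient $(g_t+\zeta_t)/(qn)$, and one additional record with gradient $u_t$. The first $n$ records contribute $(B_t/qn)(g_t+\zeta_t)$, where $B_t\sim\mathrm{Bin}(n,q)$. As $n\to\infty$, this converges in total variation to $g_t+\zeta_t$, because dilation is continuous on $L^1$. The perturbed mechanism thus satisfies the non-adaptive form of Definition 2.1, for every $\eta>0$.

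### 2.2. Rényi Divergence

Write $D_\alpha(a\|b)$ for the order-$\alpha$ Rényi divergence between Bernoulli$(a)$ and Bernoulli$(b)$, and $D=D_1$ for the KL divergence. Rényi divergence is additive on products, lower semicontinuous and jointly quasi-convex. It is also nondecreasing and left-continuous in $\alpha$ (van Erven & Harremoës, 2014).

Let $A(\theta)=\log(1+e^\theta)$, $\theta_a=\log\frac a{1-a}$ and $\Delta=\theta_a-\theta_b$. Direct substitution gives
$$D_\alpha(a\|b)=\alpha\Delta^2\,A[\theta_b,\theta_a,\theta_b+\alpha\Delta].\tag{1}$$
The brackets denote a second divided difference. It is continuous, positive and at most $1/8$.

We use two standard facts about distributions $P,Q$.

- **(F1)** If both order-$\alpha$ divergences are at most $\rho$, the pair is $\big(\rho+\frac{\log(1/\delta_0)}{\alpha-1},\delta_0\big)$-indistinguishable (Mironov, 2017).
- **(F2)** An $(\epsilon_0,\delta_0)$-indistinguishable pair can be written as $P=(1-\delta_0)P'+\delta_0P''$ and $Q=(1-\delta_0)Q'+\delta_0Q''$, where $P',Q'$ are $(\epsilon_0,0)$-indistinguishable (Kairouz et al., 2015).

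### 2.3. DP-signLoSGD

With Logistic noise of scale $s$, the sign error at magnitude $\gamma$ is $1/(1+e^{\gamma/s})$. Equation (19) of Jang et al. (2024) bounds the per-step log-moment of the privacy loss by
$$N\log\frac{\cosh((\lambda+\frac12)G)}{\cosh(G/2)}\le\frac{\lambda(\lambda+1)q^2}{8s^2},\qquad G=\frac{q}{2s\sqrt N}.$$
Their Theorem 3.5 replaces 8 by 50. In the limit studied below, either bound would give $\gamma^*(p)\le q^{1/2-o(1)}$ in every dimension. Our results contradict both bounds. Their identification of Logistic noise with the exponential mechanism is unaffected.

## 3. Main Results

### 3.1. Motivation: Looking for One Unusual Step

One record can move $k$ coordinates by $1/\sqrt k$ each. It can create a signal where there was none, or erase an existing one. These two attacks give the following bounds.

**Theorem 3.1 (Finite lower bounds).** Let $qT\ge1$, $k\le N$ and $p<p'<1/2$. If a private $(1/\sqrt k,p)$-accurate mechanism exists, then
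$$\tfrac12(1-p/p')\le e^\epsilon T\,e^{-kD(p'\|1/2)}+\delta.\tag{2}$$
If also $p'+k/N\le1/2$, then
$$\tfrac14(1-p/p')\le e^\epsilon T\,e^{-kD(1/2\,\|\,p'+k/N)}+\delta.\tag{3}$$

The rest of this section concerns the following limit.

**Assumption 3.2.** We let $q\to0$ and write $L=\log(1/q)$. The numbers $\epsilon>0$, $p\in(0,1/2)$ and $\beta\ge0$ are fixed, and
$$1\le qT\le q^{-o(1)},\qquad \delta\to0,\qquad \log(1/\delta)/L\to\beta .$$

Here $qT$ is the number of epochs.

### 3.2. Proposed Method: Chain Noise

A coordinatewise mechanism must raise its probability of outputting $+1$ from $p$ to $1-p$ as the input goes from $-\gamma$ to $\gamma$. Privacy limits how quickly it can cross each part of this range. Define
$$d_\alpha(a,b)=\sqrt{\max\{D_\alpha(a\|b),D_\alpha(b\|a)\}},\qquad 
\Lambda_\alpha(p)=\sup_{p=a_0<\dots<a_j=1-p}\ \sum_{i=1}^jd_\alpha(a_{i-1},a_i).$$

**Proposition 3.3.** For each $\alpha\ge1$, $\Lambda_\alpha(p)$ is finite. There is a function $X_\alpha:[p,1-p]\to\mathbb R$ with
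$$X_\alpha(1-a)=-X_\alpha(a),\quad X_\alpha(1-p)=\tfrac12\Lambda_\alpha(p),\quad X_\alpha(b)-X_\alpha(a)\ge d_\alpha(a,b)\ \ (a<b).\tag{4}$$
For $\alpha=1$ we have $\Lambda_1(p)=2\sqrt{D(1/2\|p)}$, and we may take
$$X_1(a)=\sqrt{D(\tfrac12\|1-p)}-\sqrt{D(a\|1-p)}\qquad(\tfrac12\le a\le1-p).$$

*Chain noise* has quantile function $X_\alpha$, extended by $-\infty$ below $p$ and by $+\infty$ above $1-p$.

**Algorithm 1** (one step, with order $\alpha$ and scale $s$)

1. Sample each record with probability $q$. Let $g$ be the sum of the sampled clipped gradients.
2. Draw $U_1,\dots,U_N$ independently and uniformly from $[0,1]$.
3. Output $v_i=\mathtt{sign}(g_i+sX_\alpha(U_i))$.

**Theorem 3.4 (Guarantee of chain noise).** Under Assumption 3.2, fix $\alpha>1+\beta$ and $c>(1-\frac\beta{\alpha-1})^{-1/2}$. If $\beta=0$, one may also take $\alpha=1$ and $c>1$. For all small $q$ and every $N$, Algorithm 1 with $s=c/\sqrt L$ is private. Its sign error is exactly $p$ on each coordinate of magnitude at least $s\Lambda_\alpha(p)/2$.

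### 3.3. Theoretical Analysis

**Optimality.** With the best order $\alpha$, Algorithm 1 is optimal among all sign mechanisms.

**Theorem 3.5 (Exact noise floor).** Under Assumption 3.2, if $N/L\to\infty$, then
$$\gamma^*(p)\sqrt L\ \longrightarrow\ \Gamma_\beta(p):=\inf_{\alpha>1+\beta}\frac{\Lambda_\alpha(p)}{2\sqrt{1-\beta/(\alpha-1)}}.$$
In particular, $\Gamma_0(p)^2=D(\frac12\|p)=\frac12\log\frac1{4p(1-p)}$.

**Role of the dimension.** Jang et al. plot their accountant for $N=1$ and argue that $N$ hardly matters. The true optimum has a jump.

**Theorem 3.6 (Dimension threshold).** Under Assumption 3.2, let $R=D(p\|\frac12)=\log2-H(p)$.

1. If $\limsup NR/L<1$, then $\gamma^*(p)=0$ for all small $q$.
2. If $\liminf NR/L>1$, then $\sqrt R-o(1)\le\gamma^*(p)\sqrt L\le\Gamma_\beta(p)+o(1)$.

**Comparison with standard noise.** Put $\kappa_\beta=\sqrt\beta+\sqrt{1+\beta}$ and
$$\Gamma^{\rm Log}_\beta(p)=\frac{\kappa_\beta}{\sqrt8}\log\frac{1-p}p,\qquad \Gamma^{\rm Gau}_\beta(p)=\frac{\kappa_\beta}{\sqrt2}\,\Phi^{-1}(1-p).$$

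**Corollary 3.7.** In the setting of Theorem 3.5, independent Logistic and Gaussian noise attain the margins $(\Gamma^{\rm Log}_\beta+o(1))/\sqrt L$ and $(\Gamma^{\rm Gau}_\beta+o(1))/\sqrt L$. Moreover:

1. $\Gamma^{\rm Log}_\beta/\Gamma_\beta\le\operatorname{artanh}(1-2p)/\arcsin(1-2p)$. This bound is below $1.05$ for $p\ge1/4$ and tends to 1 as $p\to1/2$.
2. If $\beta>0$, then $\Gamma^{\rm Gau}_\beta/\Gamma_\beta\to1$ as $p\to0$.
3. If $\beta=0$, no private choice of scale improves either constant, and both strictly exceed $\Gamma_0(p)$.

For $\beta=0$ and margin $x/\sqrt L$, the limiting errors are therefore as follows.

| Noise | Least limiting error | At $x=2$ |
|---|---|---|
| Logistic | $1/(1+e^{\sqrt8x})$ | $3.5\cdot10^{-3}$ |
| Gaussian | $\Phi(-\sqrt2x)$ | $2.3\cdot10^{-3}$ |
| Chain (optimal) | $\frac12(1-\sqrt{1-e^{-2x^2}})$ | $8.4\cdot10^{-5}$ |

As $x\to\infty$, the Gaussian error is $e^{-(1+o(1))x^2}$ and the optimal error is $e^{-(2+o(1))x^2}$.

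## 4. Numerical Results

At practical parameters, counting the unusual steps gives a stronger test than finding one.

**Proposition 4.1.** Suppose that a memoryless mechanism is private and $(1/\sqrt k,p)$-accurate, with $p+k/N\le1$. Let $\pi=q(1-p-k/N)^k+(1-q)2^{-k}$. For every integer $j\ge1$,
$$\Pr[\mathrm{Bin}(T,\pi)\ge j]\le e^\epsilon\,\frac{(T2^{-k})^j}{j!}+\delta.\tag{5}$$

The CIFAR-10 experiments of Jang et al. use batches of 250 for 50 epochs. Thus $q=0.005$, $T=10^4$, $\delta=10^{-5}$ and $N>10^6$. We read their sampling as Poisson sampling, as in Abadi et al. (2016). We take the Logistic standard deviations from their Table 4 and add $0.01$ to allow for rounding. We then evaluate (5) with $k=16$.

| Reported $\epsilon$ | Reported std. | $p\le$ | $T\pi\ge$ | $j$ | Left side $\ge$ | $(T2^{-k})^j/j!\le$ | Required $\epsilon$ |
|---|---|---|---|---|---|---|---|
| 6.4 | 0.38 | 0.239 | 0.77 | 6 | $1.3\cdot10^{-4}$ | $1.8\cdot10^{-8}$ | $>8.8$ |
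| 12.8 | 0.21 | 0.113 | 7.4 | 20 | $6\cdot10^{-5}$ | $2\cdot10^{-35}$ | $>69$ |
| 25.6 | 0.11 | 0.023 | 34 | 34 | $1/2$ | $6\cdot10^{-67}$ | $>151$ |

These bounds hold for every memoryless mechanism that matches the Logistic error at magnitude $1/4$. For DP-signLoSGD itself, the coordinates are independent, so the violation occurs at every dataset size. It suffices to give one record a constant gradient with sixteen entries equal to $1/4$, and every other record gradient zero.

## 5. Discussion

**Logistic vs. Gaussian.** In our regime, Logistic noise has a real advantage on weak signals. Correctly calibrated, it is within 5% of the best possible margin whenever $p\ge1/4$. Gaussian noise is preferable when the target error is very small. Their order of magnitude, $1/\sqrt{\log(1/q)}$, cannot be improved above the dimension threshold.

**Scope.** Our lower bounds concern the whole sequence of signs, which is what a moments accountant certifies and what a worker transmits. They do not address releasing only the final model, or mechanisms that inspect individual gradients. Chain noise is tuned to one target error and keeps that error at larger magnitudes. Its optimality is asymptotic, and we make no claim about test accuracy.

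## 6. Conclusion

We determined the first-order optimal accuracy of private mini-batch signs in high dimension, at small sampling rates and with subpolynomially many epochs. In this regime, sampling reduces the attainable margin only logarithmically. Independent additive noise suffices to reach the optimum.

**Future works.** The exact constant remains open when $N$ is proportional to $\log(1/q)$ and above the threshold. It is also open when the number of epochs is a power of $1/q$.

## A. Proof of Theorem 3.1

**Symmetrization.** At each step, apply a fresh uniform signed permutation to the input and its inverse to the output. This preserves privacy, accuracy and memorylessness. In the lower bounds we may therefore assume that, for each fixed input sequence, the law of $v_t$ is invariant under every signed permutation fixing the current input.

Two consequences follow. Outputs at coordinates with equal inputs are exchangeable. Outputs at zero inputs are uniform and independent of the other coordinates.

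**Lemma A.1.** Let $qT\ge1$ and fix a private mechanism and $h\in\mathbb R^N$. Let $(u,E)$ be a random pair, independent of the mechanism, with $\|u\|_2\le1$ and $E\subseteq\{-1,1\}^N$. Suppose that at every step, after every fixed sequence of earlier inputs:

- $\Pr[v_t\in E]\ge a$ when the current input is $h$;
- $\Pr[v_t\in E]\le b$ when the current input is $h-u$.

Both probabilities include the draw of $(u,E)$. Then $a/2\le e^\epsilon Tb+\delta$.

*Proof.* Draw independent copies $(u_t,E_t)$ and set $g_t=h-u_t$. Apply Definition 2.1 to the event that $v_t\in E_t$ for some $t$, and average over the copies. Without the record, this event has probability at most $Tb$.

With the record, some $b_t$ equals one with probability at least $1-e^{-qT}\ge1/2$. Condition on the first such step being $t$. The inputs so far are $g_1,\dots,g_{t-1},h$, and they are independent of $(u_t,E_t)$. Hence $v_t\in E_t$ with probability at least $a$. ∎

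Put $\gamma=1/\sqrt k$, and call the first $k$ coordinates the block.

**Proof of (2).** Take $h=\gamma\mathbf 1$. Let $u$ equal $\gamma$ on the block and zero elsewhere. Let $E$ say that the block contains at most $p'k$ negative outputs. At input $h$, exchangeability and Markov's inequality give $a=1-p/p'$. At input $h-u$, the block is uniform, so Chernoff's bound gives $b=e^{-kD(p'\|1/2)}$.

**Proof of (3).** Let $h$ be zero on the block and $\gamma$ elsewhere, and let $h-u=\gamma\mathbf 1$. Let $E$ say that at least half of the block is negative and that at most $p'N$ other outputs are negative.

At input $h$, the two conditions are independent, so we may take $a=\frac12(1-p/p')$. At input $h-u$, condition on the overall fraction of negative outputs. On $E$, this fraction is at most $p'+k/N$. The block is a sample without replacement, to which Chernoff's bound still applies (Hoeffding, 1963, Theorem 4). This gives $b=e^{-kD(1/2\|p'+k/N)}$. ∎

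## B. Proof of Proposition 3.3

By (1), $d_\alpha(a,b)=O(|a-b|)$ on $[p,1-p]^2$, so $\Lambda_\alpha$ is finite. Let $\ell(a)$ be the supremum of the lengths of increasing chains from $p$ to $a$. Appending a link shows that $\ell(b)-\ell(a)\ge d_\alpha(a,b)$. Since $d_\alpha(1-b,1-a)=d_\alpha(a,b)$, the function $X_\alpha(a)=\frac12(\ell(a)-\ell(1-a))$ satisfies (4).

For $\alpha=1$, parametrize a sign by its mean. Put $m=1-2p$, $t_a=\operatorname{artanh}a$, and
$$K(a,b)=D\big(\tfrac{1+a}2\big\|\tfrac{1+b}2\big)=\int_a^b\frac{z-a}{1-z^2}\,dz,\qquad K_0=K(0,m).$$
We need three inequalities.

**(i) If $|a|\le b$, then $K(a,b)\ge K(b,a)$.** The difference is $\int_a^b\frac{2z-a-b}{1-z^2}dz$. Pairing points symmetric about the midpoint $(a+b)/2\ge0$ shows that it is nonnegative.

**(ii) If $|a|\le b\le m$, then $\sqrt{K(a,m)}\ge\sqrt{K(a,b)}+\sqrt{K(b,m)}$.** The integral formula gives
$$K(a,m)-K(a,b)-K(b,m)=(b-a)(t_m-t_b).$$
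It also gives
$$K(a,b)\le\frac{(b-a)^2}{2(1-b^2)},\qquad K(b,m)=\int_{t_b}^{t_m}(\tanh t-b)\,dt\le\frac{(1-b^2)(t_m-t_b)^2}2 .$$
Hence $2\sqrt{K(a,b)K(b,m)}\le(b-a)(t_m-t_b)$, which proves (ii).

**(iii) If $0\le a\le m$, then $\sqrt{K(a,m)}+\sqrt{K(-a,m)}\le2\sqrt{K_0}$.** Write $J(a)=K(a,0)$. Then
$$K(\pm a,m)=K_0+J(a)\mp at_m,\qquad K_0+J(m)=mt_m.$$
The ratio $J(a)/a^2=\int_0^1\frac{1-w}{1-a^2w^2}dw$ increases with $a$. By the AM–GM inequality,
$$4K_0J(a)\le\frac{a^2}{m^2}\,4K_0J(m)\le a^2t_m^2 .$$
Also $J(a)\le J(m)\le K_0$ by (i). The square of the left side of (iii) is therefore
$$2(K_0+J(a))+2\sqrt{(K_0+J(a))^2-a^2t_m^2}\ \le\ 2(K_0+J(a))+2(K_0-J(a))=4K_0 .$$

Now define $X(a)=\sqrt{K_0}-\sqrt{K(a,m)}$ on $[0,m]$, and extend it as an odd function. Take $a<b$ in $[-m,m]$. By reflection we may assume $|a|\le b$. By (i) and (ii), the link from $a$ to $b$ has length
$$\sqrt{K(a,b)}\le\sqrt{K(a,m)}-\sqrt{K(b,m)}\le X(b)-X(a).$$
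The last step is an equality if $a\ge0$, and follows from (iii) otherwise. Every chain thus has length at most $X(m)-X(-m)=2\sqrt{K_0}$. The chain $-m,0,m$ attains this value. ∎

## C. Proof of Theorem 3.4

**Lemma C.1.** Under Assumption 3.2, fix $\eta\in(0,1)$. Suppose that one step of a memoryless mechanism is $((1-\eta)L,\ q^{\beta+\eta})$-indistinguishable on inputs at distance at most one. Then the mechanism is private for all small $q$.

*Proof.* Condition on the past outputs. Let $P,Q$ be the output laws at $g_t+u_t$ and $g_t$, and put $\delta_0=q^{\beta+\eta}$. Using (F2), replace $P$ by $\tilde P=(1-\delta_0)P'+\delta_0Q''$. Then $\tilde P\le q^{\eta-1}Q$. Making this replacement at every step changes the law of the run with the record by at most $qT\delta_0$ in total variation.

The likelihood ratio of a modified step is $1+Y$, where $Y=q(\tilde P/Q-1)$. Under $Q$,
$$\mathbb EY=0,\qquad |Y|\le q^\eta,\qquad \mathbb EY^2\le q^{1+\eta}.$$
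Let $r=q^{-\eta/2}$ and $j\in\{r,1-r\}$. Since $rq^\eta\to0$, Taylor's theorem gives $(1+Y)^j\le1+jY+4r^2Y^2$ for small $q$. Thus $\mathbb E(1+Y)^j\le1+4q$.

Iterating over the steps, the likelihood ratio $W$ of the whole run satisfies $\mathbb EW^j\le e^{4qT}$ without the record. By Markov's inequality, the privacy loss in either direction exceeds $\epsilon$ with probability at most $e^{4qT-(r-1)\epsilon}$. The original run therefore satisfies Definition 2.1 with additive term
$$e^{4qT-(r-1)\epsilon}+e^\epsilon qT\delta_0\le q^{\beta+\eta-o(1)}\le\delta.\qquad∎$$

Combining the lemma with (F1) gives a sufficient condition for privacy. For some fixed $\alpha>1+\beta$, the one-step divergence should satisfy
$$D_\alpha\le c'L\quad\text{with a constant }c'<1-\beta/(\alpha-1).\tag{6}$$

Let $F$ be the distribution function of chain noise. It is continuous on $\mathbb R$, because $X_\alpha$ is strictly increasing. If $F(y)<a<b<F(y')$, then $y<X_\alpha(a)<X_\alpha(b)\le y'$. Taking limits in (4) gives
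$$d_\alpha(F(y),F(y'))\le|y-y'|.$$
By symmetry of the noise, Algorithm 1 outputs $+1$ with probability $F(g_i/s)$. Summing over coordinates, its one-step divergence is at most $1/s^2=L/c^2$, so (6) holds.

For the order-one noise, (1) shows that $d_\alpha/d_1\to1$ uniformly on distinct pairs in $[p,1-p]$ as $\alpha\downarrow1$. Hence (6) holds at an order slightly above one.

Finally, $F=p$ on $(-\infty,-\Lambda_\alpha/2]$ and $F=1-p$ on $[\Lambda_\alpha/2,\infty)$. This gives the stated error. ∎

## D. Proof of Theorem 3.5

The upper bound is Theorem 3.4.

Suppose first that $\beta=0$. The uniform limit $d_\alpha/d_1\to1$ gives $\Gamma_0=\Lambda_1/2=\sqrt{D(1/2\|p)}$. Fix $\eta>0$, take $k=\lceil(1+\eta)L/D(1/2\|p)\rceil$, and fix $p'$ close enough to $p$. Since $k/N\to0$ and $T=e^{(1+o(1))L}$, the right side of (3) tends to zero. Thus $\gamma^*\ge1/\sqrt k$ for small $q$. Letting $\eta\to0$ finishes this case.

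Now let $\beta>0$ and $0<x<x'<\Gamma_\beta(p)$. Suppose that private $(\gamma,p)$-accurate mechanisms exist with $\gamma=x/\sqrt L$, along a sequence $q\to0$. We derive a contradiction.

For a function $f$ defined at $\pm1$, write $\mathrm{err}(f)=\frac12(f(-1)+1-f(1))$.

**Step 1: a finite obstruction.** We claim that there are $p'>p$ and a finite set $\mathcal Y\subset[-1,1]$ containing $\pm1$ with the following property. For no $\lambda>\beta$ does a function $f:\mathcal Y\to[0,1]$ with $\mathrm{err}(f)\le p'$ satisfy
$$D_{1+\lambda}(f(y')\|f(y))\le(1-\beta/\lambda)\,x'^2(y-y')^2\quad\text{for all }y,y'.\tag{7}$$

Otherwise, take solutions $(f_n,\lambda_n)$ on increasing dyadic grids, with $\limsup\mathrm{err}(f_n)\le p$. Along a subsequence, $f_n\to f$ at every dyadic point and $\lambda_n\to\lambda\in[\beta,\infty]$. The continuity properties in Section 2.2 show that $(f,\lambda)$ satisfies (7). By Pinsker's inequality, $f$ is Lipschitz. It therefore extends to $[-1,1]$, where (7) still holds.

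By quasi-convexity, we may replace $f(y)$ by $\frac12(f(y)+1-f(-y))$. Then $f(-1)\le p$ and $f(1)\ge1-p$, so $f$ is not constant. This excludes $\lambda=\beta$. It also excludes $\lambda=\infty$, for which (7) gives $|f(y)-f(y')|=O((y-y')^2)$.

Given a chain from $p$ to $1-p$, apply (7) at the points where $f$ first reaches its successive values. Summing gives $\Lambda_{1+\lambda}(p)\le2x'\sqrt{1-\beta/\lambda}$. This contradicts $x'<\Gamma_\beta(p)$ and proves the claim.

**Step 2: the empirical response.** Fix $\theta\in(0,1/2)$ with $(p+\theta)/(1-\theta)<p'$. Symmetrize the mechanism, and flip each output independently with probability $\theta$. The result is private and $(\gamma,p+\theta)$-accurate.

Partition the coordinates into classes indexed by $\mathcal Y$, each of size $\Theta(N)$. Give the classes $\pm1$ equal sizes of at least $(1-\theta)N/2$. Let $h$ equal $\gamma y$ on class $y$, and let $\hat f(y)$ be the fraction of positive outputs in that class.

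At input $h$, accuracy gives $\mathbb E\,\mathrm{err}(\hat f)\le(p+\theta)/(1-\theta)$. The flips put every $\hat f(y)$ in $[\theta/2,1-\theta/2]$ with probability $1-o(1)$. By Markov's inequality, $\hat f$ belongs to the compact set
$$\mathcal K=\{f\in[\theta/2,1-\theta/2]^{\mathcal Y}:\mathrm{err}(f)\le p'\}$$
with probability at least a constant $c_0>0$. This holds uniformly over steps and earlier inputs.

**Step 3: an attack for each $f\in\mathcal K$.** For $y\ne y'$, let $\psi_{yy'}(\lambda)$ be the log-moment generating function of the log-likelihood ratio of Bernoulli$(f(y'))$ to Bernoulli$(f(y))$, under the former, divided by $x^2(y-y')^2$. For $\lambda\ge0$,
$$\psi_{yy'}(\lambda)=\frac{\lambda D_{1+\lambda}(f(y')\|f(y))}{x^2(y-y')^2}.$$
Put $\rho=(x'/x)^2>1$. Step 1 and nonnegativity give $\max_{y,y'}\psi_{yy'}(\lambda)\ge\rho(\lambda-\beta)$ for all $\lambda\ge0$. These functions are convex. Sion's minimax theorem therefore supplies probability weights $w_{yy'}$ with
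$$\psi(\lambda):=\sum w_{yy'}\psi_{yy'}(\lambda)\ge\rho(\lambda-\beta)\quad\text{for all }\lambda\ge0.\tag{8}$$

For each pair, choose a block of $\lfloor w_{yy'}L/(x^2(y-y')^2)\rfloor$ coordinates inside class $y'$. The blocks have total size $O(L)=o(N)$, so they can be chosen disjoint. Let $u_f$ equal $\gamma(y'-y)$ on block $(y,y')$ and zero elsewhere. Then $\|u_f\|_2\le1$, and $h-u_f$ equals $\gamma y$ on that block.

Let $P$ and $Q$ be the product laws on the block coordinates with probabilities $f(y')$ and $f(y)$, respectively. Under $P$, the log-moment generating function of $\log(P/Q)$, divided by $L$, converges to $\psi$. This limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem, $L^{-1}\log(P/Q)$ satisfies a large deviation principle with rate $I(z)=\sup_\lambda(\lambda z-\psi(\lambda))$.

We claim that $I(z)<\beta$ for some $z>1$. The rate vanishes at $z_0=\psi'(0)$. This is a weighted sum of KL divergences, and it is positive because (8) rules out $\psi\equiv0$. If $z_0>1$, the claim follows. Otherwise (8) gives $I(\rho)\le\rho\beta$, and convexity gives
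$$I(z)\le\rho\beta\,\frac{z-z_0}{\rho-z_0}\qquad(z_0\le z\le\rho).$$
The right side is strictly below $\beta$ at $z=1$, and hence slightly beyond it.

Fix $z'\in(1,z)$ and let $B=\{\log(P/Q)>z'L\}$. Then
$$P(B)\ge q^{I(z)+o(1)},\qquad Q(B)\le q^{z'}P(B).\tag{9}$$

**Step 4: transfer to the mechanism.** Let $\mathcal U_f$ be the open sup-norm ball of radius $\eta$ about $f$. Let $E_f$ say that $\hat f\in\mathcal U_f$ and that the block outputs lie in $B$.

At input $h$, condition on a value $\hat f\in\mathcal U_f$. By exchangeability, the block outputs are sampled without replacement from their classes. Reveal them one at a time. Each conditional probability is within $\eta+o(1)$ of its value under $P$. Every pattern thus has probability at least $q^{C\eta}$ times its $P$-probability, for small $\eta$. Here $C$ depends only on $\theta$, $x$ and $\mathcal Y$.

At input $h-u_f$, condition instead on the positive fractions in the level sets of that input. These sets differ from the classes in $o(N)$ coordinates. On $E_f$, their fractions are therefore within $2\eta$ of $f$. The same argument, with $C$ enlarged if necessary, bounds the probability of $E_f$ by $q^{-C\eta}Q(B)$.

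Put $\pi_f=q^{C\eta}P(B)$ and choose $\eta$ small, depending on $f$. By (9), there are constants $\beta_f<\beta$ and $z_f>1$ such that, for small $q$,
$$\pi_f\ge q^{\beta_f},\qquad \Pr\nolimits_h[E_f]\ge\pi_f\Pr\nolimits_h[\hat f\in\mathcal U_f],\qquad\Pr\nolimits_{h-u_f}[E_f]\le\pi_f\,q^{z_f}.$$

**Step 5: combining the attacks.** Cover $\mathcal K$ by finitely many balls $\mathcal U_{f_1},\dots,\mathcal U_{f_n}$. This cover does not depend on $q$. Let $\bar\beta=\max_i\beta_{f_i}<\beta$ and $\bar z=\min_iz_{f_i}>1$.

Choose $i$ uniformly and set $u=u_{f_i}$. Set $E=E_{f_i}$ with probability $q^{\bar\beta}/\pi_{f_i}\le1$, and $E=\emptyset$ otherwise. Lemma A.1 applies with $a=(c_0/n)q^{\bar\beta}$ and $b=q^{\bar\beta+\bar z}$. It gives
$$\frac{c_0}{2n}\le e^\epsilon Tq^{\bar z}+\delta q^{-\bar\beta}\longrightarrow0,$$
a contradiction. ∎

## E. Proof of Theorem 3.6

**Part 1.** Choose $p'<p$ with $\limsup ND(p'\|\frac12)/L<1$. A Hamming ball of radius $p'N$ contains a fraction at least $e^{-ND(p'\|1/2)}/\mathrm{poly}(N)$ of the cube. Random centers and a union bound give a set $\mathcal C$ of at most $\mathrm{poly}(N)\,e^{ND(p'\|1/2)}$ centers whose balls cover the cube.

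With probability $p-p'$, output a uniform element of $\mathcal C$. Otherwise, output an element nearest to $\mathtt{sign}(g)$. The expected error fraction is at most $p$, at every margin. All one-step likelihood ratios are at most $|\mathcal C|/(p-p')$. Since $N=O(L)$, this is at most $e^{(1-\eta)L}$ for some $\eta>0$. Lemma C.1 gives privacy.

**Part 2.** For small fixed $\eta>0$, we have $k=\lceil(1+\eta)L/R\rceil\le N$ for small $q$. With $p'$ close enough to $p$, the right side of (2) tends to zero. Hence $\gamma^*\ge1/\sqrt k$, and we let $\eta\to0$. The upper bound is Theorem 3.4. ∎

## F. Proof of Corollary 3.7

The one-step divergence is at most $\alpha/(8s^2)$ for Logistic noise, by (1). It is at most $\alpha/(2s^2)$ for Gaussian noise of standard deviation $s$, by post-processing. The stated margins follow from (6) and the identity
$$\inf_{\alpha>1+\beta}\frac{\alpha}{1-\beta/(\alpha-1)}=\kappa_\beta^2 .$$

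**Part 1.** Taking increasingly fine chains in (1) gives
$$\Lambda_\alpha(p)\ge\int_p^{1-p}\sqrt{\frac{\alpha}{2a(1-a)}}\,da=\sqrt{2\alpha}\,\arcsin(1-2p).$$
Thus $\Gamma_\beta\ge\kappa_\beta\arcsin(1-2p)/\sqrt2$. The ratio $\operatorname{artanh}m/\arcsin m$ is increasing, and it is below $1.05$ at $m=1/2$.

**Part 2.** Fix $\alpha>1$ and an integer $n$. Put $w=\log(1/p)$, $r=\alpha/(\alpha-1)$ and $a_j=\exp(-wr^{-2j})$ for $0\le j\le n$. For small $p$, all these points lie below $1/2$. Keeping one term of the Rényi sum gives $D_\alpha(a_{j+1}\|a_j)\ge wr^{-2j}/\alpha$. This chain and its reflection yield
$$\Lambda_\alpha(p)\ge2\sqrt{\alpha w}\,(1-r^{-n}).$$
Hence $\liminf_{p\to0}\Lambda_\alpha/(2\sqrt w)\ge\sqrt\alpha$.

Along any sequence $p\to0$, pass to a subsequence on which nearly minimizing orders converge in $[1+\beta,\infty]$. Monotonicity of $\Lambda_\alpha$ lets us apply the last bound at every order between 1 and this limit. Therefore $\liminf\Gamma_\beta/\sqrt w\ge\kappa_\beta$. On the other hand, $\Gamma_\beta\le\Gamma_\beta^{\rm Gau}\sim\kappa_\beta\sqrt w$.

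**Part 3.** Let $F$ be the distribution function of either noise at unit scale. Fix $y\ne y'$ and put $K=D(F(y')\|F(y))$. Suppose that $s^2L(y-y')^2\le(1-3\eta)K$ along a subsequence, for some $\eta>0$.

One record can then move $\lceil(1+2\eta)L/K\rceil$ coordinates from $sy$ to $sy'$. After the move, the log-likelihood ratio exceeds $(1+\eta)L$ with probability tending to one. Before it, this has probability at most $q^{1+\eta}$. This contradicts Lemma A.1, so
$$\liminf s^2L\ge\sup_{y\ne y'}\frac{D(F(y')\|F(y))}{(y-y')^2}.$$
For Logistic noise, letting $y,y'\to0$ gives $1/8$. For Gaussian noise, letting $y\to-\infty$ and then $y'\to\infty$ gives $1/2$. Both match the scales used above.

It remains to prove strictness. If $1-2p=\tanh t$, then
$$\Gamma_0^2=\log\cosh t<t^2/2=(\Gamma_0^{\rm Log})^2.$$
If $z=\Phi^{-1}(1-p)$, compare the planar Gaussian measures of $[-z,z]^2$ and its circumscribed disk. This gives $(1-2p)^2<1-e^{-z^2}$, so $\Gamma_0^2<z^2/2=(\Gamma_0^{\rm Gau})^2$. ∎

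## G. Proof of Proposition 4.1

Symmetrize the mechanism. Take $h$ and $u$ from the proof of (2), and set $g_t=h-u$ and $u_t=u$ at every step. Call a step a hit if its first $k$ outputs are all positive.

Without the record, each step is independently a hit with probability $2^{-k}$. A union bound shows that at least $j$ hits occur with probability at most $(T2^{-k})^j/j!$.

At input $h$, let $S$ count the positive outputs, so that $\mathbb ES\ge(1-p)N$. By exchangeability and Jensen's inequality, a hit has probability
$$\mathbb E\prod_{i=0}^{k-1}\frac{(S-i)_+}{N-i}\ \ge\ \mathbb E\Big(\frac{(S-k)_+}N\Big)^k\ \ge\ (1-p-k/N)^k .$$
With the record, the steps are therefore independent hits, each with probability at least $\pi$. Applying Definition 2.1 to the event of at least $j$ hits gives (5). ∎
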